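# The Memory Cost of Online Graph Topology Learning under an Unknown Periodic Trend

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse causal graph is to be learned online from a matrix-valued time series recorded on $N$ sensors, in the presence of an arbitrary unknown trend of known period $M$. The existing online procedures for this problem store the sample auto-covariances and a table of seasonal means. This paper determines what can be done in one pass when only $B$ bits may be stored. The setting is a stable Gaussian auto-regression of order one, with a fixed number of features, bounded degree and well-conditioned noise, and $B$ is at least $N$ times a polylogarithmic factor. Up to logarithmic factors, the minimax number of observations needed for entrywise accuracy $\varepsilon$ is shown to be
$$M+\varepsilon^{-2}+\min\{q(N+M),\ q^2(M+\varepsilon^{-2})\},\qquad q=\frac{N}{B\varepsilon^2}.$$
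Two polynomial-time procedures attain this bound without estimating the trend. The lower bound holds for every one-pass algorithm, already for undirected Kronecker-sum models with known noise covariance and trends of polynomial size. Consequently, the offline sample size is attainable online exactly when $B$ reaches $N\min\{\varepsilon^{-2},N+M\}$, again up to logarithmic factors.

## 1 Introduction

Sensor networks produce long streams of measurements, and a graph of dependencies between the sensors is a common way to summarize them. Two features of such data complicate the inference. The stream may be too large to keep, and it often contains a strong daily, weekly or annual cycle. Offline, the cycle is removed by subtracting seasonal means. Online, these means must be remembered, and they compete for memory with the statistics that identify the graph. Two lines of work bear on this problem.

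The first line designs estimators. The Granger causal graph of a vector auto-regressive (VAR) process is the support of its coefficient matrix. Sparse estimators recover that matrix from a number of samples logarithmic in the dimension (Basu and Michailidis, 2015), and Zaman et al. (2019) give online procedures. Jiang, Bigot and Maabout (2021) treat matrix-valued series through a symmetric Kronecker-sum (KS) model. They point out that the usual detrending step is unavailable online, and they make a periodic trend part of the model. Their procedures keep at least the sample auto-covariances and all seasonal means, that is, of order $N^2+NM$ numbers. It is left open whether either table is needed, and what is lost when they do not fit.

The second line proves lower bounds under memory constraints (Shamir, 2014; Steinhardt and Duchi, 2015; Raz, 2017; Garg et al., 2026). The closest result is due to Dagan and Shamir (2018). They show that finding one pair with correlation $\rho$ among $N$ Gaussian coordinates takes about $N^2/(B\rho^2)$ samples in one pass, provided that $\rho$ is below about $N^{-3}$. These results concern data without a seasonal component. An unknown trend raises a different issue: it is a nuisance parameter, possibly far larger than the memory, which the algorithm meets again in every period.

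This paper determines the joint effect of the memory and the period, up to logarithmic factors, for one-pass learning of stable sparse Gaussian models (Theorem 2.2). Three conclusions follow.

* To match the offline sample size, a learner needs room either for $\varepsilon^{-2}$ complete observations, or for both tables of Jiang et al. (2021).
* For weak edges and small memory, a trend of any period $M\le N$ costs nothing, although its table may be almost $N$ times larger than the memory. The reason is that a covariance can be detrended by remembering the trend of only one of its two factors.
* For stronger edges, the sample size passes through four regimes as $M$ grows. It is constant, then linear, then constant again, then linear again.

The main difficulty is the lower bound. One period may contain enough data to reveal the whole graph to someone who knows the trend, so the likelihood of the data cannot be linearized. We show that the likelihood of the *memory state* can nevertheless be linearized when the trend is uniformly random (Proposition 4.2).

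Several tools have precedents. Discarding computation paths on which a likelihood ratio becomes large comes from Raz (2017) and Garg, Raz and Tal (2018). Fisher information bounds for short messages appear in Barnes, Han and Özgür (2020). Our first-order bound (4.2) is a many-pair relative of the two-party bound of Hadar et al. (2019), whose use of added Gaussian noise suggested the splitting in Appendix B. Lemma B.1 plays a role similar to the density-restoring partitions of Göös, Pitassi and Watson (2017). The algorithms use hard thresholding with relaxed sparsity (Jain, Tewari and Kar, 2014) and the count sketch (Charikar, Chen and Farach-Colton, 2002).

**Outline.** Section 2 presents the model and the main theorem. Section 3 develops the two online procedures, and Section 4 the lower bounds. The proofs are in the appendices, and Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
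| $\mathrm{vec}$, $[A]_{i,:}$ | Vectorization of a matrix, and its $i$-th row |
| $\lvert\cdot\rvert$ | Euclidean or Hilbert–Schmidt norm, or cardinality |
| $\lVert A\rVert_2$, $\lVert A\rVert_{\max}$ | Operator norm, and largest absolute entry |
| $C$, $c$, $\lesssim$ | Constants, and inequality up to a constant, depending only on $F,s,\kappa$ |
| $\mathrm{TV}$ | Total variation distance |

*Table 1: Notation.*

## 2 Auto-regressive Models with Periodic Trends and Bounded Memory

Let $X_t\in\mathbb R^{N\times F}$ collect $F$ features at $N$ sensors, and put $p=NF$. The observations $x_t=\mathrm{vec}(X_t)$ follow
$$x_t=b_{t\bmod M}+x_t',\qquad x_t'=Ax_{t-1}'+z_t.\tag{2.1}$$
The numbers $F\ge1$, $s\ge1$ and $\kappa\ge2$ are fixed throughout.

**Assumption 2.1.**

1. The $z_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and $(x'_t)$ is stationary.
2. $\|A\|_2\le1-1/\kappa$, and each row of $A$ has at most $s$ nonzero entries.
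3. The period $M$ is known. The vectors $b_0,\dots,b_{M-1}$ are arbitrary and unknown.

A *$B$-bit learner* has a state in $\{0,1\}^B$. At time $t=1,\dots,T$ it computes a new state from its current state and $x_t$. Its estimate $\widehat A$ is a function of the last state. These maps may be arbitrary measurable functions, and may depend on $t$ and on a random seed.

A *matching model* is the case $\Sigma=I$, $A=I_F\otimes2\varepsilon\Pi$. Here $\Pi$ is the adjacency matrix of a perfect matching between two fixed disjoint sets of $2\lfloor N/4\rfloor$ sensors.

**Theorem 2.2.** *Let $N\ge4$, $M\ge1$ and $0<\varepsilon\le1/16$. Put $L=C_0\log(NM/\varepsilon)$, where $C_0=C_0(F,s,\kappa)$ is large enough, and suppose that $B\ge NL^3$. Define*
$$q=\frac N{B\varepsilon^2},\qquad T^*=M+\varepsilon^{-2}+\min\{q(N+M),\ q^2(M+\varepsilon^{-2})\}.$$

*(i) There is a $B$-bit learner which uses at most $L^CT^*$ observations and runs in time polynomial in $N,M,1/\varepsilon$, such that under Assumption 2.1, $\max_i|[\widehat A-A]_{i,:}|<\varepsilon$ with probability at least $0.9$.*

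*(ii) Let $T\le L^{-C}T^*$. Draw a matching model uniformly, and draw the trend independently from a suitable law with entries bounded by $2e^L$. Then every $B$-bit learner has $\|\widehat A-A\|_{\max}\ge\varepsilon$ with probability at least $0.4$. If it names a partner for each sensor on one side, the expected fraction of correct answers is at most $1/\lfloor N/4\rfloor+5/L$.*

Matching models belong to the symmetric KS class of Jiang et al. (2021), and to the Kronecker-product class of Chen, Xiao and Yang (2021). Hence $T^*$ is the minimax sample size, up to powers of $L$, for either class under Assumption 2.1, and also for unstructured sparse VAR models. Thresholding $\widehat A$ at $\varepsilon$ recovers the graph exactly when all edge weights are at least $2\varepsilon$ in absolute value.

**Corollary 2.3.** *Let $B_0=N\min\{\varepsilon^{-2},N+M\}$. If $B\ge B_0$, then $T^*\le2(M+\varepsilon^{-2})$. If $B\le B_0/\lambda$ with $\lambda\ge1$, then $T^*\ge\frac\lambda2(M+\varepsilon^{-2})$.*

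Indeed, $B\ge B_0$ means that $q\le1$ or $q(N+M)\le\varepsilon^{-2}$. In contrast, $B\le B_0/\lambda$ gives both $q\ge\lambda$ and $q(N+M)\ge\lambda\varepsilon^{-2}$.

Suppose now that $q\ge1$. If $B\le\varepsilon^{-4}$, then $T^*\asymp\varepsilon^{-2}+q(N+M)$, so the period has no effect until it exceeds $N$. If $B\ge\varepsilon^{-4}$, there are four regimes:

| Period | Order of $T^*$ |
|---|---|
| $M\le\varepsilon^{-2}$ | $N^2/(B^2\varepsilon^6)$ |
| $\varepsilon^{-2}\le M\le B\varepsilon^2$ | $N^2M/(B^2\varepsilon^4)$ |
| $B\varepsilon^2\le M\le N$ | $N^2/(B\varepsilon^2)$ |
| $M\ge N$ | $NM/(B\varepsilon^2)$ |

## 3 Online Graph Learning without Estimating the Trend

### 3.1 Reduction to Residual Covariances

We may replace $M$ by its least multiple that is at least $\kappa L$, since this changes $T^*$ by a factor $O(L)$. Let $\Gamma=\mathbb Ex'_tx_t'^\top$, $\eta=c\varepsilon$, $s'=\lceil16\kappa^6s\rceil$ and $B'=\lfloor cB/L^2\rfloor$.

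The learner starts from $\widehat A=0$ and performs $O(L)$ rounds. Within a round, the residual $r_t=x_t-\widehat Ax_{t-1}$ again has a trend of period $M$. For fixed $\widehat A$, its covariance with $x_{t-1}$ is
$$G=(A-\widehat A)\Gamma.$$
A *scan* produces estimates $\widehat G_{ij}$ one after another. The new $\widehat A$ consists of the $s'$ largest entries, in absolute value, of each row of $\widehat A+\kappa^{-2}\widehat G$. These can be selected as they arrive, so $\widehat G$ is never stored. Two scans are now described.

### 3.2 Approach 1: Stored Windows

Let $w=\lceil CL/\eta^2\rceil$ and $D=M\lceil w/M\rceil$. Suppose that $B'\ge w$, and put $k=\min\{p,\lfloor B'/w\rfloor\}$. Cover the $p\times p$ entries by $\lceil p/k\rceil^2$ tiles of size at most $k\times k$, and treat the tiles in turn. For each tile, store the relevant coordinates of $r_t$ and $x_{t-1}$ at $w$ consecutive times, and again $D$ steps later. Then output
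$$\widehat G_{ij}=\frac1{2w}\sum_t(r_{t+D,i}-r_{t,i})(x_{t+D-1,j}-x_{t-1,j}).$$

### 3.3 Approach 2: One-sided Detrending

Let $k=\min\{p,\lfloor B'/\min(M,p)\rfloor\}$ and $k'=\lfloor B'/k\rfloor$. Split the $p$ coordinates uniformly at random into $k$ buckets of nearly equal size, and give them independent random signs. Let $Sx\in\mathbb R^k$ be the vector of signed bucket sums. The basic statistic is
$$(r_{t,i}-r_{t+M,i})\,d_t,\qquad d_t=S(x_{t-1}-x_{t-1-M}).\tag{3.1}$$
It is accumulated for a batch of at most $k'$ rows $i$, at $\min(M,k')$ phases, in cycles of three periods.

1. In the first period, store $Sx_{t-1-M}$.
2. In the second, replace it by $d_t$, and add $r_{t,i}d_t$ to the counters of row $i$.
3. In the third, subtract $r_{t+M,i}d_t$ from these counters.

The trend of $r_{t,i}$ is never stored, because it cancels inside the counters.

The cycles continue until at least $CLp/(k\eta^2)$ terms have been gathered. The averaged counter of the bucket of $j$, multiplied by the sign of $j$, estimates $G_{ij}$. The output $\widehat G_{ij}$ is the median over $\lceil L\rceil$ fresh choices of $S$. The scan then moves to the next batch of rows.

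**Proposition 3.1.** *Both scans can be run in $B$ bits, including their random choices. Approach 1 uses at most $L^C(1+q^2)(M+\varepsilon^{-2})$ observations, and Approach 2 at most $L^C(\varepsilon^{-2}+(1+q)(N+M))$. With probability at least $0.9$, in all rounds in which the rows of $\widehat A$ have norm at most $2$,*
$$|\widehat G_{ij}-G_{ij}|\le\eta+CL^{-1/2}|[G]_{i,:}|\qquad\text{for all }i,j.$$

## 4 Lower Bounds for Online Learners

### 4.1 A Correlated Pair behind a Periodic Trend

Consider independent samples $(u_t,v_t)\in\mathbb R^n\times\mathbb R^n$, $t\le T_0$. Under $\mathbb P_0$ they are standard Gaussian. Under $\mathbb P_e$, where $e=(i,j)$, the coordinates $u_{t,i}$ and $v_{t,j}$ have correlation $\rho$, and all other covariances are unchanged. A deterministic $B$-bit algorithm observes
$$(u_t,v_t)+\beta_{t\bmod P}\pmod H,$$
where the $2nP$ entries of $\beta$ are independent and uniform modulo some $H>0$. Let $\mathrm{TV}_e$ be the distance between the laws of its final state under $\mathbb P_0$ and $\mathbb P_e$.

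In Sections 4.1–4.3 we assume that $B\ge n$, $T_0\ge P$, $0<\rho\le L^{-2}$ and $L\ge C_1\log(2nBT_0/\rho)$, where $C_1$ is a large absolute constant.

**Theorem 4.1.** *Under these conditions,*
$$\frac1{n^2}\sum_e\mathrm{TV}_e\le\frac1L+\frac{L^CT_0}{n^2}\min\Big\{\rho^2B+\rho^6B^2,\ \ \rho^2B+\frac{\rho^4B^2}P,\ \ \frac{\rho^2nB}P\Big\}.\tag{4.1}$$

To prove it, cut the stream into blocks. For a block $c$, let $\mathcal G_c$ be generated by $\beta$ and the states before and after the block. Let $\Lambda_c^e$ be the likelihood ratio, between $\mathbb P_e$ and $\mathbb P_0$, of the state after the block, given $\beta$ and the state before it. Its linear term in $\rho$ is
$$Z_c^e=\rho\,\mathbb E_0\Big[\sum_{t\in c}u_{t,i}v_{t,j}\,\Big|\,\mathcal G_c\Big].$$
Errors are measured by $\psi(r)=\sqrt{1+r^2}-1$. This function is convex and $1$-Lipschitz, and $\psi(r)\asymp\min(r^2,|r|)$.

### 4.2 Linearization over One Period

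**Proposition 4.2.** *If the block $c$ is one period, then*
$$\sum_e\mathbb E_0\big(\sqrt{\Lambda_c^e}-1\big)^2\lesssim\rho^2nB,\tag{4.2}$$
$$\sum_e\mathbb E_0\big[\psi(\Lambda_c^e-1-Z_c^e)+\psi((Z_c^e)^2)\big]\lesssim\rho^2PBL+\rho^4B^2L^4.\tag{4.3}$$

No upper bound on $\rho^2P$ is required. The idea is that the correlation can be produced by adding $\rho u_{t,i}$ to coordinate $j$, with a small variance correction. This acts as a translation of the trend, whose law is translation invariant. It can equally be produced by translating coordinate $i$. Roughly speaking, we translate the coordinate about which the two states say less.

### 4.3 Accumulation over Many Blocks

The linear terms can be large in total, since a state may carry weak evidence on very many pairs. Such evidence has to be retained in order to be useful. The next result makes this quantitative.

**Proposition 4.3.** *Let the stream consist of $K$ equal blocks, with $K$ a power of two. Let $g:\mathbb R^2\to[-\gamma,\gamma]$ have standard Gaussian mean zero in each argument separately. Put*
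$$R_c^e=\Lambda_c^e-1-\mathbb E_0\Big[\sum_{t\in c}g(u_{t,i},v_{t,j})\Big|\mathcal G_c\Big],\qquad\Delta=\sum_{c,e}\mathbb E_0\big[\psi(R_c^e)+\Lambda_c^e\mathbf 1\{\Lambda_c^e>4\}\big].$$
*Then*
$$\frac1{n^2}\sum_e\mathrm{TV}_e\le\frac1L+\frac{L^C}{n^2}\Big(\Delta+\gamma^2BT_0+\gamma^4B^2\min\{K,\gamma^2T_0\}\Big).$$

Three choices of the blocks and of $g$ give the three terms in (4.1).

### 4.4 From Correlated Pairs to Undirected Graphs

Planting a single undirected edge would not prove Theorem 2.2. It changes the lag-two auto-covariances of its endpoints by order $\varepsilon^2$, which $N$ counters can monitor when there is no trend. We therefore compare two perfect matchings that differ by an exchange of partners. Each is compared with an auxiliary process that carries the edges of both, while every sensor keeps its marginal law. Appendix D simulates these processes from the stream of Section 4.1.

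## 5 Conclusion

For one-pass learning of stable sparse Gaussian auto-regressions with an arbitrary periodic trend, the trade-off between memory, period and sample size has been determined up to logarithmic factors. The storage of order $N^2+NM$ in Jiang et al. (2021) is necessary for the offline sample size whenever $\varepsilon^{-2}\ge N+M$, up to such factors. With less memory, the two procedures of Section 3 are optimal in the same sense.

The lower bound uses trends of polynomial size, and the theorem does not settle the case of trends known to be of the same order as the noise. Several passes, the dependence on $F$, $s$ and $\kappa$, and the exact logarithmic factors are also left open.

## A Proof of Proposition 3.1 and Theorem 2.2(i)

*Memory.* Round the observations and the coefficients to $O(L)$ binary places, scale them to integers, and compute modulo $2^{CL}$. The seasonal differences in Approach 1 and the completed counters in Approach 2 are free of the trend, up to rounding. They are polynomially bounded with high probability, so their residues determine them, however large the trend is. The rounding errors are below $\eta/10$.

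Approach 1 stores $O(B')$ such words. Approach 2 stores $O(LB')$ words for the counters and the $d_t$, and $O(Lp)$ words for the sketches. The estimates and the previous observation take $O(p)$ words.

*Accuracy.* We use polarization and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. Let $\alpha,\alpha'\in\mathbb R^w$, $w\ge L$, be centered and jointly Gaussian, with covariance matrices of norms at most $\sigma^2,\sigma'^2$. Then, with probability at least $1-4e^{-L}$,
$$|\langle\alpha,\alpha'\rangle-\mathbb E\langle\alpha,\alpha'\rangle|\le C\sigma\sigma'\sqrt{Lw}.$$

The covariance operator of the sequence $(x'_t)$ has norm at most $\kappa^3$. Thus $\sigma^2\lesssim1$ for the seasonal differences of a coordinate, and $\sigma^2\lesssim p/k$ for those of a bucket sum. The sampling times do not depend on the data. Each statistic is affine in a row of $\widehat A$, whose $\ell_1$ norm is bounded. A union bound over coordinates therefore covers all admissible $\widehat A$ at once. Covariances at lags of at least $M-1$ contribute $O(pe^{-L})$.

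Hence Approach 1 estimates $G_{ij}$ within $\eta$, and the average of (3.1) estimates each entry of $S[G]_{i,:}^\top$ within $\eta$.

If $k=p$, there are no collisions. Otherwise $k\gtrsim L$, and the collision error for $G_{ij}$ has mean zero and variance at most $2|[G]_{i,:}|^2/k$. It is at most $4|[G]_{i,:}|/\sqrt k$ with probability at least $7/8$. The median satisfies this bound with probability at least $1-e^{-cL}$. A union bound gives the stated accuracy.

*Duration.* Approach 1 takes $O(\lceil p/k\rceil^2(w+M))$ steps, which gives the first bound.

For Approach 2, put $w'=CLp/(k\eta^2)$. Its duration is of order at most
$$L(1+p/k')\big(M+w'(1+M/k')\big)\lesssim L\big(p+M+w'+(p+M)w'/k'\big),$$
because $k'\ge\min(M,p)$. We have $w'/k'\lesssim L^3q$. If $k=p$, then $w'\lesssim L\varepsilon^{-2}$. Otherwise $k'\le2\min(M,p)$, and $w'$ is dominated by the last term. This proves Proposition 3.1. ∎

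*Proof of Theorem 2.2(i).* If $B'\ge w$, the faster scan takes at most $L^CT^*$ steps. If $B'<w$, then $q\gtrsim N/L^3$ and $q(N+M)\lesssim L^3q^2(M+\varepsilon^{-2})$. So Approach 2 takes at most $L^CT^*$ steps in that case.

Let $a$ be $s$-sparse, let $y^+$ keep the $s'$ largest entries of a vector $y$, and let $J$ be the union of the retained positions and the support of $a$. If $r\le s$ positions of $J$ are dropped, then $s'-s+r$ entries that are at least as large lie outside the support of $a$. Since $r/(s'-s+r)\le s/s'$,
$$|y^+-a|\le(1+\sqrt{s/s'})\,|(y-a)_J|.$$
Also $\kappa^{-1}I\preceq\Gamma\preceq\kappa^2I$. By Proposition 3.1, a row error $d\le1$ therefore becomes at most
$$(1+\kappa^{-3}/4)\big[(1-\kappa^{-3})d+C(\eta+L^{-1/2}d)\big]\le(1-\kappa^{-3}/2)d+C\eta.$$
The errors stay at most $1$, and they are below $\varepsilon$ after $O(L)$ rounds. ∎

## B Proof of Proposition 4.2

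A quantity is called *negligible* if it is at most $e^{-cL}$ times a fixed power of $nBT_0L/\rho$. For large $C_1$, such terms are absorbed in the stated bounds.

Let $\mathbb T$ be a flat torus of dimension $2nP$, with its uniform probability measure. Its coordinates form $2n$ groups of size $P$, one for each coordinate of the stream. Write $\nabla_k$ for the gradient in group $k$, $D_w$ for the derivative along $w$, and $\varphi_r$ for the $\mathcal N(0,rI)$ density. Fourier series use the characters $e^{\mathrm i\langle\xi,z\rangle}$, and $\xi_k$ is the part of $\xi$ in group $k$.

### B.1 A Decomposition of Finite Messages

The following lemma attaches to a $B$-bit message a level $\ell_k$ for each group. The level bounds the sensitivity of the message to that group.

**Lemma B.1.** *Let $(h_m)$ be at most $2^B$ nonnegative measurable functions on $\mathbb T$ with sum one. There are smooth, nowhere vanishing maps $\Theta_\omega$ from $\mathbb T$ to a real Hilbert space, indexed by countably many labels $\omega=(m,\nu)$, such that*
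$$\sum_\nu|\Theta_{m,\nu}|^2=h_m*\varphi_3.$$
*There are also numbers $\ell_k(\omega)\ge1$ and functions $a_k(z,\omega)\ge0$ with the following properties. Here $z$ is arbitrary, and $\mathbb E_z$ draws $\omega$ with probabilities $|\Theta_\omega(z)|^2$.*

*(a) $|\nabla_k\Theta_\omega|^2\le a_k|\Theta_\omega|^2$, $\ |\nabla_k^2\Theta_\omega|\le a_k|\Theta_\omega|$, and $\mathbb E_z(a_k-\ell_k)_+^2\lesssim e^{-L/10}$.*

*(b) $\mathbb E_z(\sum_k\ell_k)^2\lesssim B^2L^2$.*

*(c) $\sum_\omega|\nabla\Theta_\omega(z)|^2\le B$, and $\sum_\omega|D_w\Theta_\omega(z)|^2\le|w|^2$ for every $w$.*

*(d) $\sum_{\omega,\xi}|\widehat\Theta_\omega(\xi)|^2|\xi_k|^4\,\mathbf 1\{|\xi_k|^2>\ell_k(\omega)\}\lesssim e^{-L/10}$.*

*Proof.* Discard the $h_m$ that vanish almost everywhere. Put $p_m=h_m*\varphi_1$ and $\chi_m=\sqrt{p_m}$. Fix $z$, draw $y$ standard Gaussian, and draw $m$ with probability $h_m(z+y)$. With $\mu_m=\mathbb E[y|m]$,
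$$\frac{\nabla\chi_m}{\chi_m}=\frac{\mu_m}2,\qquad\frac{\nabla^2\chi_m}{\chi_m}=\frac12\mathbb E[yy^\top-I|m]-\frac14\mu_m\mu_m^\top.$$
The conditional law of $y$ has density at most $1/p_m$ with respect to the Gaussian law. Apply Jensen's inequality to the exponential moments of linear forms, and of centered quadratic forms of unit Hilbert–Schmidt norm. This gives
$$|\mu_m|^2\le2\log(1/p_m),\qquad|\mathbb E[yy^\top-I|m]|\lesssim1+\log(1/p_m).$$
There are at most $2^B$ messages, and $\mathbb E\langle w,\mu_m\rangle^2\le|w|^2$. Therefore
$$\sum_m|\nabla\chi_m|^2\le B,\qquad\sum_m|\nabla^2\chi_m|^2\lesssim B^2,\qquad\sum_m|D_w\chi_m|^2\le|w|^2.\tag{B.1}$$

Take as Hilbert space the $L^2$ space of two independent standard Gaussian vectors $y,y'$. For $\nu\in\mathbb N^{2n}$, let $\Theta_{m,\nu}(z)$ be the component of $\chi_m(z+y+y')$ that has Hermite degree $\nu_k$ in group $k$ of $y$, for every $k$. It depends on $z$ and $y'$ only through $z+y'$. So it vanishes either everywhere or nowhere, and we discard the labels of the first kind. Orthogonality gives the sum of squares, and together with (B.1) it gives (c).

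Set $\ell_k=3\nu_k+L$. For a function of Hermite degree $d$, the squared norms of its gradient and its Hessian are $d$ and $d(d-1)$ times its own squared norm. Hence (B.1) gives $\mathbb E_z(\sum_k\nu_k)^2\lesssim B^2$. Since $n\le B$, (b) follows.

Decompose $\Theta_{m,\nu}(z)$ further by its degrees $\nu'$ in $y'$. The squared norms define a law on $(m,\nu,\nu')$. Put
$$a_k^2=\mathbb E_z[\nu_k'^2\,|\,m,\nu].$$
Derivatives in $z$ are derivatives in $y'$, so the first two claims of (a) hold. By the addition formula for Hermite polynomials, $\nu_k$ is $\mathrm{Binomial}(d,1/2)$ given $\nu_k+\nu'_k=d$. The event $\nu'_k>\ell_k$ forces $d>L$ and $\nu_k<d/4$. Thus
$$\mathbb E_z(a_k-\ell_k)_+^2\le\mathbb E_z\big[\nu_k'^2\mathbf 1\{\nu_k'>\ell_k\}\big]\le\sup_{d>L}d^2e^{-d/8}\lesssim e^{-L/10}.$$

Finally, the Hermite expansion of $e^{\mathrm i\langle\xi,y\rangle}$ gives
$$|\widehat\Theta_{m,\nu}(\xi)|^2=|\widehat\chi_m(\xi)|^2\prod_ke^{-|\xi_k|^2}\frac{|\xi_k|^{2\nu_k}}{\nu_k!}.$$
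A Poisson variable of mean $\lambda$ is below $\lambda/3$ with probability at most $e^{-2\lambda/9}$. Since $\sum_{m,\xi}|\widehat\chi_m(\xi)|^2=1$, the sum in (d) is at most $\sup_{\lambda>L}\lambda^2e^{-2\lambda/9}$. ∎

### B.2 A More Informative Experiment

Let $m',m''$ be the states before and after the period. Take all earlier periods to be null, so that $\Lambda_c^e$ is the likelihood ratio of $(\beta,m',m'')$.

Multiply the data by $\sqrt7$, and write the noise of the period as a sum of seven independent Gaussian vectors with unit variances. Put all of the correlation in the fourth summand,
$$x=(U_1,\dots,U_n,V_1,\dots,V_n),\qquad U_i,V_j\in\mathbb R^P,$$
where it equals $7\rho$. For the rest of this appendix, $7\rho$ is renamed $\rho$. The indices $i$ and $j$ also denote the groups of $U_i$ and $V_j$. Let $z$ be the trend plus the first three summands. It is uniform on $\mathbb T$.

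Apply Lemma B.1 to the law of $m'$ given the trend, obtaining maps $\Phi'_{\omega'}$. For each $m'$, apply it to the law of $m''$ given the observations of the period, obtaining maps $\Phi''_{\omega''}$. For $\omega=(\omega',\omega'')$, put
$$\Phi=\Phi'_{\omega'}(z)\otimes\Phi''_{\omega''}(z+x).$$
In every tensor product below, the two factors are evaluated at $z$ and $z+x$.

Given $(z,x)$, draw $\omega$ with probability $|\Phi|^2$, and reveal $(z,\omega)$. The original experiment is recovered by drawing $\beta$ given $(z,m')$, with a kernel that does not depend on the hypothesis. The conditional mean of $x$ given the total noise is one seventh of that noise. Consequently, $\Lambda_c^e$ and $Z_c^e$ are the conditional expectations of the new likelihood ratio $\Lambda$ and of
$$Z=\rho\,\mathbb E[\langle U_i,V_j\rangle\,|\,z,\omega].$$
By Jensen's inequality, it suffices to prove (4.2) and (4.3) for $\Lambda$ and $Z$.

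From now on, $\mathbb E$ is the null expectation and $\mathbb E_x$ is the standard Gaussian integral over $x$. Write
$$\|Y\|_\omega^2=\int\mathbb E_x|Y|^2dz,\qquad\|Y\|^2=\sum_\omega\|Y\|_\omega^2.$$
Put $a_k=a_k'+a_k''$, $\ell_k=\ell_k'+\ell_k''$ and $\bar\ell=\sum_k\ell_k$, where the primes indicate the factor. Then $\mathbb E\bar\ell^2\lesssim B^2L^2$. By (a), $a_k$ may be replaced by $\ell_k$ in the first and second moments below, at the price of constant factors and negligible terms.

Under $\mathbb P_e$, the fourth summand has the law of $x+w$, where $w$ is supported in group $j$ and equals
$$w=\rho U_i-\rho_2V_j,\qquad\rho_2=1-\sqrt{1-\rho^2}\le\rho^2.$$
Under the null, $w$ is independent of $(z,\omega')$ and has law $\mathcal N(0,\sigma^2I_P)$ with $\sigma^2\le2\rho^2$. All directional derivatives below act in group $j$. If $\tau_w$ denotes translation of $z$ by $w$, the two densities of $(z,\omega)$ are
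$$p_0=\mathbb E_x|\Phi|^2,\qquad p_e=\mathbb E_x|\Phi'\otimes\tau_w\Phi''|^2.$$
Uniformity of $z$ gives $\|\tau_wY\|_\omega=\|Y\|_\omega$ and $\|(\tau_w-1)Y\|_\omega\le\|D_wY\|_\omega$.

One further estimate is needed. Let $\Omega_{kj}=\sum_{r=1}^P\partial_{k,r}\Phi'\otimes\partial_{j,r}\Phi''$. Its squared norm is the trace of a product of two Gram matrices, so (a) and (c) give
$$|\Omega_{kj}|^2\le a_k'a_j''|\Phi|^2,\qquad\sum_{\omega''}|\Omega_{kj}|^2\le|\nabla_k\Phi'|^2.\tag{B.2}$$
If $x_k$ is group $k$ of $x$, then
$$\|\Phi'\otimes D_{x_k}\Phi''\|_\omega\le\|\Phi'\otimes\nabla_j\Phi''\|_\omega+2\|\Omega_{kj}\|_\omega.\tag{B.3}$$

To see this, substitute $z-x$ for $z$, and consider $Y_r=\Phi'(z-x)\otimes\partial_{j,r}\Phi''(z)$ as a vector field in $x_k$. Gaussian integration by parts gives
$$\mathbb E_x\Big|\sum_rx_{k,r}Y_r-\mathrm{div}\,Y\Big|^2=\mathbb E_x|Y|^2+\mathbb E_x\sum_{r,r'}\langle\partial_rY_{r'},\partial_{r'}Y_r\rangle.$$
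By the tensor structure, the last sum equals $|\mathrm{div}\,Y|^2=|\Omega_{kj}|^2$. This proves (B.3). The same inequality holds with the roles of the two factors exchanged.

### B.3 Proof of (4.2)

We have
$$\Phi'\otimes\tau_w\Phi''-\Phi=(\tau_w-1)\Phi+\tau_w\big[(\tau_{-w}-1)\Phi'\otimes\Phi''\big].$$
Sum over the labels and use $\sum_{\omega''}|\Phi''|^2=1$. This gives
$$\big(\mathbb E(\sqrt\Lambda-1)^2\big)^{1/2}\le\|\Phi'\otimes D_w\Phi''\|+2\|D_w\Phi'\otimes\Phi''\|.$$
By (B.2), (B.3) and the independence of $w$ and $(z,\omega')$, the square of the right side is at most
$$C\rho^2\big(\|\Phi'\otimes\nabla_j\Phi''\|^2+\|\nabla_i\Phi'\otimes\Phi''\|^2+\|\nabla_j\Phi'\otimes\Phi''\|^2\big).$$
By (c), the sum over $(i,j)$ is $O(\rho^2nB)$. ∎

### B.4 Proof of (4.3)

Call a group $k$ *known* if $\rho^2L\ell'_k>1$. This depends only on $\omega'$, and at most $\rho^2L\bar\ell$ groups are known. Let $\sum^*$ run over the triples $(i,j,\omega)$ of the following two types:

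* Type I: $i$ is known.
* Type II: neither $i$ nor $j$ is known, and $\ell_j\le\ell_i$.

Every other triple is of one of these types after the two sides are exchanged. For such a triple we translate group $i$ instead, which gives the same $p_e$ and $Z$. It therefore suffices to bound the contribution of $\sum^*$ by a multiple of
$$\mathcal B=\rho^2PBL+\rho^4B^2L^4.$$

For given $(j,\omega)$, at most $\bar\ell(\rho^2L+1/\ell_j)$ indices $i$ occur in $\sum^*$. Since $\psi(r)\le\min(r,r^2)$ for $r\ge0$,
$$\sum\nolimits^*\mathbb P(\omega)\,\psi(\rho^2L\ell_j)\le2\rho^4L^2\,\mathbb E\bar\ell^2\lesssim\mathcal B.\tag{B.4}$$

Write
$$\Phi'\otimes\tau_w\Phi''=\Phi+\Psi+\mathcal R,\qquad\Psi=\rho\,\Phi'\otimes D_{U_i}\Phi''.$$
Integration by parts in $V_j$ shows that $p_0Z=2\mathbb E_x\langle\Phi,\Psi\rangle$. Put $y^2=\mathbb E_x|\Psi|^2/p_0$ and $r^2=\mathbb E_x|\mathcal R|^2/p_0$. Expanding $p_e$ gives
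$$|\Lambda-1-Z|\le2y^2+2r^2+2r,\qquad Z^2\le4y^2.$$
Thus the integrand in (4.3) is $O(\psi(y^2)+r^2)$. By Jensen's inequality, it remains to show that
$$\sum\nolimits^*\Big(\mathbb E\big[\mathbf 1_\omega\,\psi(|\Psi|^2/|\Phi|^2)\big]+\|\mathcal R\|_\omega^2\Big)\lesssim\mathcal B.\tag{B.5}$$

Let $\mathsf R_w=\tau_w-1-D_w$. Expanding $\tau_{-w}\Phi'$ in the identity $\Phi'\otimes\tau_w\Phi''=\tau_w[\tau_{-w}\Phi'\otimes\Phi'']$ yields
$$\mathcal R=-\rho_2\,\Phi'\otimes D_{V_j}\Phi''+\mathsf R_w\Phi-(\tau_w-1)[D_w\Phi'\otimes\Phi'']+\tau_w[\mathsf R_{-w}\Phi'\otimes\Phi''].\tag{B.6}$$

*Step 1: the term $\Psi$.* Let $U_J$ be the matrix with columns $U_i$, $i\in J$, and put
$$\Xi=\max_J\big(\|U_J\|_2^2-15L|J|\big)_+.$$
The Gaussian bound $\mathbb P(\|U_J\|_2>\sqrt P+\sqrt{|J|}+t)\le e^{-t^2/2}$ and a union bound give $\mathbb P(\Xi>3P+6t)\le2e^{-L-t}$.

For any linear map $G$ from $\mathbb R^P$ to a Hilbert space, the definition of $\Xi$ gives $\sum_i(|GU_i|^2-15L|G|^2)_+\le\Xi|G|^2$. Hence, for any index set $J$,
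$$\sum_{i\in J}\psi(\rho^2|GU_i|^2)\lesssim\rho^2\Xi|G|^2+|J|\,\psi(\rho^2L|G|^2).\tag{B.7}$$
Both $G$ and $J$ may depend on $x$. Take $G=\nabla_j\Phi''/|\Phi''|$, so that $|G|^2\le a_j$. The first term contributes at most $\rho^2\mathbb E[\Xi\sum_ja_j]\lesssim\rho^2PBL$. The second is covered by (B.4).

*Step 2: derivatives along $V_j$.* By (B.3) and its mirror image,
$$\rho^4\big(\|\Phi'\otimes D_{V_j}\Phi''\|_\omega^2+\|D_{V_j}\Phi\|_\omega^2\big)\lesssim\rho^4\big(\mathbb E[\mathbf 1_\omega a_j]+\|\Omega_{jj}\|_\omega^2\big).$$
For Type II, use the first bound in (B.2) and the count $\bar\ell/\ell_j$. The total is $O(\rho^4\mathbb E\bar\ell^2)$. For Type I, sum over $\omega''$ first and use the second bound in (B.2). The total is $O(\rho^6L\,\mathbb E\bar\ell^2)$. Both are $O(\mathcal B)$. In particular, this covers the first term of (B.6).

*Step 3: the term $\mathsf R_w\Phi$.* Fix $x$ and expand $\Phi$ in a Fourier series in $z$. Since $|e^{\mathrm i\theta}-1-\mathrm i\theta|^2\lesssim\psi(\theta^2)$,
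$$\|\mathsf R_w\Phi\|_\omega^2\lesssim\mathbb E_x\sum_\xi|\widehat\Phi(\xi)|^2\,\psi(\rho^2\langle U_i,\xi_j\rangle^2)+\rho^4\|D_{V_j}\Phi\|_\omega^2.$$
The last term was treated in Step 2. To the first, apply (B.7) with $G=\xi_j^\top$.

By Plancherel's identity and (a), for each $x$,
$$\sum_\xi|\widehat\Phi(\xi)|^2|\xi_j|^{2d}\lesssim\int a_j^d|\Phi|^2dz,\qquad d=1,2.$$
The part containing $\Xi$ is therefore bounded as in Step 1. For the other part, use $d=1$ when $\rho^2L\ell_j>1$ and $d=2$ otherwise. This reduces it to (B.4).

*Step 4: the last two terms of (B.6), Type I.* We may sum over all $\omega''$. After this summation, each squared norm is at most
$$4\int\mathbb E_x|D_w\Phi'|^2dz\le8\rho^2\,\mathbb E[\mathbf 1_{\omega'}a_j'].$$
Summing over $j$, the known $i$ and $\omega'$ gives $O(\rho^4L\,\mathbb E\bar\ell^2)$.

*Step 5: the last two terms of (B.6), Type II.* Their norms sum to at most
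$$\|D_w\Phi'\otimes D_w\Phi''\|_\omega+\|D_w^2\Phi'\otimes\Phi''\|_\omega+\|\mathsf R_{-w}\Phi'\otimes\Phi''\|_\omega.\tag{B.8}$$
Put $\vartheta=\rho^2L\ell_j'$, which is at most $1$ because $j$ is not known.

Given $(z,\omega')$, the ratio $|D_w\Phi'|^2/|\Phi'|^2$ is a nonnegative Gaussian quadratic form with mean at most $2\rho^2a_j'$. It has exponential tails on that scale. By (a), its excess over $C\vartheta$ has negligible $L^2$ norm. By (c) for $\Phi''$ and the Cauchy–Schwarz inequality, this excess contributes a negligible amount to the first term of (B.8). What remains of the square of that term is at most
$$C\vartheta\|\Psi\|_\omega^2+C\rho^4\|\Phi'\otimes D_{V_j}\Phi''\|_\omega^2.$$
Since $\vartheta t\lesssim\psi(\vartheta)+\psi(t)$ for $t\ge0$, this is covered by (B.4) and Steps 1 and 2.

For the other two terms of (B.8), split $\Phi'$ into its frequencies with $|\xi_j|^2\le\ell_j'$ and the rest. Both multipliers are bounded by $\langle w,\xi_j\rangle^2$. After summing over all $\omega''$, the high frequencies thus contribute a negligible amount by (d).

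Let $Y(z,w)$ be the result of applying $D_w^2$ or $\mathsf R_{-w}$ to the low frequencies. Let $Y_d$ be its component of Hermite degree $d$ in $w$. Nelson's hypercontractive inequality (see Janson, 1997) states that
$$(\mathbb E_w|Y|^L)^{2/L}\le\sum_d(L-1)^d\,\mathbb E_w|Y_d|^2.$$
It holds for Hilbert-valued functions because the Ornstein–Uhlenbeck operator is positive.

At a low frequency, $\theta=\langle w,\xi_j\rangle$ has variance $\lambda$ with $L\lambda\le2\vartheta\le2$. For the multiplier $e^{-\mathrm i\theta}-1+\mathrm i\theta$, the weighted Hermite sum is at most
$$(1-e^{-\lambda/2})^2(1+L\lambda)+\sum_{d\ge2}\frac{(L\lambda)^d}{d!}\lesssim\vartheta^2.$$
For the multiplier $\theta^2$, it is at most $\lambda^2+2L^2\lambda^2\lesssim\vartheta^2$. The $n$ vectors $w=w_i$ have the same law, and $n^{2/L}\lesssim1$. Plancherel's identity therefore gives
$$\int\mathbb E_x\max_i|Y(z,w_i)|^2dz\lesssim\vartheta^2\,\mathbb P(\omega').$$

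At most $\bar\ell/\ell_j'$ indices $i$ are of Type II. By (b), the conditional mean of $\bar\ell$ given $(z,x,\omega')$ is at most $\sum_k\ell_k'+CBL$. The total contribution is thus of order at most
$$\rho^4L^2\,\mathbb E\Big[\sum_j\ell_j'\Big(\sum_k\ell_k'+BL\Big)\Big]\lesssim\mathcal B.$$
This proves (B.5), and with it (4.3). ∎

## C Proof of Proposition 4.3 and Theorem 4.1

All expectations in this appendix are under $\mathbb P_0$. For an interval $I$ containing $|I|$ samples, let $\mathcal G_I$ be generated by $\beta$ and the states at its two ends.

**Lemma C.1.** *Let the weights $W_t^e\in[0,3]$ depend only on $\beta$ and the samples before $t$. Put $Y^e=\sum_{t\in I}W_t^eg(u_{t,i},v_{t,j})$. Then, for $\delta>0$,*
$$\sum_e\mathbb P\big(\mathbb E[Y^e|\mathcal G_I]>\delta\big)\lesssim\frac{\gamma^2B|I|}{\delta^2}+\frac{\gamma^4B^2L^2}{\delta^4}.$$

*Proof.* Assume $\gamma>0$, and condition on $\beta$ and the initial state. The random set $S=\{e:\mathbb E[Y^e|\mathcal G_I]>\delta\}$ then takes at most $2^B$ values. With $Y(S)=\sum_{e\in S}Y^e$, we have $\delta\,\mathbb E|S|\le\mathbb EY(S)$.

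For a row $i$ and a set $J$ of columns, define
$$f_t=\sum_{j\in J}W_t^{ij}g(u_{t,i},v_{t,j}),\qquad Q_i(J)=\sum_{t\in I}\big(f_t^2+\mathbb E[f_t^2\,|\,\text{past},v_t]\big).$$
Given the past and $u_{t,i}$, the terms of $f_t$ are independent, centered and bounded by $3\gamma$. So $\exp(f_t^2/(36\gamma^2|J|))$ has conditional mean at most $\sqrt2$. The Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E\exp\big(Q_i(J)/(72\gamma^2|J|)\big)\le e^{|I|}.$$
A union bound over $(i,J)$ yields a variable $\zeta\ge0$ with $\mathbb Ee^\zeta\le2$ such that
$$Q_i(J)\le72\gamma^2|J|\big(|I|+L|J|+\zeta\big)\qquad\text{for all }i,J.\tag{C.1}$$

Split each nonempty value of $S$, of size $r$, as $S'\cup S''$. Here $S'$ consists of the rows of $S$ with at most $\sqrt r$ elements. Then $S''$ occupies at most $\sqrt r$ rows, so each of its columns has at most $\sqrt r$ elements. By symmetry it suffices to treat $S'$. Writing $S'_i$ for its rows, (C.1) gives
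$$Q(S'):=\sum_iQ_i(S_i')\le V(r)(1+\zeta),\qquad V(r)=72\gamma^2r(|I|+L\sqrt r).$$

A centered variable $X$ satisfies $\mathbb E\exp(X-X^2/2-\mathbb EX^2/2)\le1$, because $e^{x-x^2/2}\le1+x+x^2/2$ (Bercu and Touati, 2008). At each time, reveal $v_t$ first and then the $u_{t,i}$ one by one. For each fixed $S'$ and $\lambda$, this gives
$$\mathbb E\exp\big(\lambda Y(S')-\lambda^2Q(S')/2\big)\le1.$$
Take $\lambda=\sqrt{B/V(r)}$ and sum over the at most $2^B$ values of $S$. We obtain a variable $\zeta'\ge0$ with $\mathbb Ee^{\zeta'}\le1+2^B$ such that
$$Y(S')\le\sqrt{BV(|S|)}\,\big(\zeta'/B+(1+\zeta)/2\big).$$
The last factor has a bounded fourth moment. With $R=\mathbb E|S|$, Hölder's inequality gives
$$\delta R\lesssim\gamma\sqrt B\big(\sqrt{|I|R}+\sqrt L\,R^{3/4}\big).$$
Solving for $R$ proves the lemma. ∎

*Proof of Proposition 4.3.* Put $\delta=1/(2L)$, and arrange the blocks in a dyadic tree. Its depth is at most $L$. Fix $e$. For an interval $I$ with halves $I'$ and $I''$, define recursively
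$$\Lambda_I=\mathbb E[\bar\Lambda_{I'}\bar\Lambda_{I''}\,|\,\mathcal G_I],\qquad\bar\Lambda_I=\Lambda_I\mathbf 1\{\Lambda_I\le1+\delta\},$$
starting from the ratios $\Lambda_c^e$ at the leaves.

Given $\beta$, the states form a Markov chain under both hypotheses. By induction, $\bar\Lambda_I$ is at most the true conditional likelihood ratio of the final state of $I$. In particular, its conditional mean given $\beta$ and the initial state is at most one.

At the root, $\bar\Lambda\le1+\delta$ gives $\mathrm{TV}_e\le\delta+1-\mathbb E\bar\Lambda$. The lost mass $k_I=1-\mathbb E\bar\Lambda_I$ satisfies
$$k_I\le\mathbb E[\Lambda_I\mathbf 1\{\Lambda_I>1+\delta\}]+k_{I'}+(1+\delta)k_{I''}.$$
Since $(1+\delta)^L\le3$, and $\Lambda_I\le4$ above the leaves,
$$\mathrm{TV}_e\le\delta+12\sum_I\mathbb P(\Lambda_I>1+\delta)+3\sum_c\mathbb E[\Lambda_c^e\mathbf 1\{\Lambda_c^e>4\}].\tag{C.2}$$

For a block $c\subset I$, let $W_c$ be the product of the $\bar\Lambda_J$ over the maximal dyadic intervals $J$ that tile the part of $I$ before $c$. It is determined before $c$ and lies in $[0,3]$. Iterate the inequality
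$$\bar\Lambda_{I'}\bar\Lambda_{I''}-1\le(\Lambda_{I'}-1)+\bar\Lambda_{I'}(\Lambda_{I''}-1).$$
By the Markov property, the samples inside an interval $J$ are independent of the states outside it, given $\mathcal G_J$. The nested conditional expectations therefore collapse, and
$$\Lambda_I-1\le\mathbb E[Y_I^e|\mathcal G_I]+\mathbb E[R_I^e|\mathcal G_I],$$
where
$$Y_I^e=\sum_{c\subset I}W_c\sum_{t\in c}g(u_{t,i},v_{t,j}),\qquad R_I^e=\sum_{c\subset I}W_cR_c^e.$$

The $R_c^e$ are martingale differences, and $\psi(a+r)\le\psi(a)+\psi'(a)r+C\psi(r)$. By the Jensen and Markov inequalities,
$$\mathbb P\big(\mathbb E[R_I^e|\mathcal G_I]>\delta/2\big)\lesssim\delta^{-2}\sum_{c\subset I}\mathbb E\psi(R_c^e).$$
These probabilities sum over $I$ and $e$ to $O(L^3\Delta)$.

If $72\gamma^2L|I|\le\delta^2$, the Azuma and Jensen inequalities give $\mathbb P(\mathbb E[Y_I^e|\mathcal G_I]>\delta/2)\le e^{-L}$. Together, such intervals add less than $\delta$ to (C.2). The number of other intervals is $O(\min\{K,L^3\gamma^2T_0\})$, and their total length is $O(LT_0)$. Applying Lemma C.1 to each of them completes the proof. ∎

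*Proof of Theorem 4.1.* Pad the stream with ignored samples so that the number of blocks is a power of two. This at most doubles $T_0$.

For the first term of (4.1), take single samples as blocks. Let $h(u,v)$ be the density of a $\rho$-correlated standard Gaussian pair relative to an independent pair. Restrict $h-1$ to $|u|,|v|\le2\sqrt L$, and center the result in each argument to obtain $g$. Then $\gamma\le C\rho L\le1$. Since $h-1$ is already centered in each argument, $\mathbb E|h-1-g|\lesssim e^{-L}$. Moreover, $\Lambda_c^e\le2|R_c^e|$ whenever $\Lambda_c^e>4$. Hence $\Delta$ is negligible.

For the second term, take periods as blocks, and let $g(u,v)=\rho uv\,\mathbf 1\{|u|,|v|\le2\sqrt L\}$. Then $\gamma=4\rho L$, and $R_c^e$ differs from $\Lambda_c^e-1-Z_c^e$ by a negligible amount in $L^1$. Also
$$\Lambda\mathbf 1\{\Lambda>4\}\lesssim\psi(\Lambda-1-Z)+\psi(Z^2).$$
By (4.3), $\Delta\lesssim(T_0/P)(\rho^2PBL+\rho^4B^2L^4)$.

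For the third term, take periods as blocks and $g=0$. Both summands in $\Delta$ are $O((\sqrt\Lambda-1)^2)$, so (4.2) gives $\Delta\lesssim(T_0/P)\rho^2nB$.

In each case, Proposition 4.3 gives the claim. ∎

## D Proof of Theorem 2.2(ii)

Put $n=\lfloor N/4\rfloor$ and $\theta=2\varepsilon$. A matching is a bijection $\pi$ from $\{1,\dots,2n\}$ to $\{2n+1,\dots,4n\}$. The remaining sensors carry independent white noise and are ignored. For $e=(i,j)\in\{1,\dots,n\}^2$, let $\pi^e$ exchange the partners of $i$ and $n+j$. Let $Q_\pi$ be the law of the learner's output, averaged over the trend. We show that, for a suitable law of the trend,
$$\mathbb E_{\pi,e}\,\mathrm{TV}(Q_\pi,Q_{\pi^e})\le5/L,\tag{D.1}$$
where $\pi$ and $e$ are uniform.

This implies the theorem, because $(\pi^e,e)$ has the same law as $(\pi,e)$. No estimate is at distance less than $\varepsilon$ from both coefficient matrices, so the mean success probability is at most $(1+5/L)/2\le0.6$. Similarly, the partner named for $i$ equals $\pi^e(i)=\pi(n+j)$ for at most one $j$. It is therefore correct with mean probability at most $1/n+5/L$. The same holds for the sensors $n+j$.

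*Two elementary cases.* If $T\le M$, draw the entries of the trend uniformly from $[0,e^L]$. Under every $\pi$, the observations are then within $O(pMe^{-L})$ of a uniform law in total variation, and (D.1) holds.

If $T>M$ and $T^*\le2(M+\varepsilon^{-2})$, then $T\le4L^{-C}\varepsilon^{-2}$. Take the trend to be zero. All matching models have the same stationary law, and the Kullback–Leibler divergence between the series for $\pi$ and $\pi^e$ is $O(T\varepsilon^2)$. Pinsker's inequality gives (D.1).

In the remaining case, $T>M$, $q>1$, and the minimum in the definition of $T^*$ is at least $T^*/2$. Also $\rho:=4\theta\le L^{-2}$. Otherwise $T^*\lesssim L^{12}M$, which contradicts $M<T\le L^{-C}T^*$ for large $C$.

*An auxiliary process.* Let $G$ be the adjacency matrix of a graph of degree at most two. Let $\mathcal L_G$ be the stationary Gaussian law under which the features are independent, and each follows
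$$y_t=\theta^2y_{t-2}+w_t.\tag{D.2}$$
Here $w_t$ has auto-covariance $(1+\theta^2)I$ at lag zero, $\theta G$ at lags $\pm1$, and zero at all other lags.

For the matrix $\Pi$ of a matching, $\mathcal L_\Pi$ is the matching model. Indeed, $\Pi^2=I$, so one may take $w_t=z_t+\theta\Pi z_{t-1}$. Let $G_{\pi,e}$ be the union of the matchings $\pi$ and $\pi^e$, and note that
$$G_{\pi,e}=G_{\pi^e,e}.\tag{D.3}$$

*Simulation.* Fix $\pi$. Use the stream of Section 4.1 with $P=4FM$ and $H=e^L$. Assign four samples $(u_t^k,v_t^k)$, $k=1,\dots,4$, to each time and feature. Disregarding the trend for the moment, set
$$\begin{aligned}w^1_{t,i}&=\tfrac12(u^1_{t,i}+u^2_{t-1,i}),&\qquad w^1_{t,\pi(n+j)}&=\tfrac12(v^1_{t-1,j}+v^2_{t,j}),\\w^1_{t,\pi(i)}&=\tfrac12(u^3_{t,i}+u^4_{t-1,i}),&w^1_{t,n+j}&=\tfrac12(v^3_{t-1,j}+v^4_{t,j}),\end{aligned}$$
for all $i,j\le n$.

Under $\mathbb P_0$, the process $w^1$ is white with covariance $I/2$. Under $\mathbb P_e$, it has in addition the covariance $\rho/4=\theta$ at lags $\pm1$ on the two edges of $G_{\pi,e}-\Pi$. Let $w^2$ be an independent Gaussian process with auto-covariance $(1/2+\theta^2)I$ at lag zero, $\theta\Pi$ at lags $\pm1$, and zero elsewhere. Apply (D.2) to $w^1$ and $w^2$, obtaining $y^1$ and $y^2$. Then $y^1+y^2$ has law $\mathcal L_\Pi$ under $\mathbb P_0$, and law $\mathcal L_{G_{\pi,e}}$ under $\mathbb P_e$.

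Now include the trend $\beta$, with entries in $[0,H)$. The same linear filters turn it into an $M$-periodic trend bounded by $2H$. This trend is i.i.d. across the matched sensors and the features, so its law does not depend on $\pi$. Reduction modulo $H$ changes some observation with probability at most $2nT_0/H$, which is negligible.

Treat $y^2$ as part of the random seed. Start the recursion for $y^1$ at time $-CL$, and compute it with words of $O(L)$ bits. This uses $O(NFL)\le B$ additional bits and $T_0\lesssim TL$ samples. Outside an event of negligible probability, each entry is computed within $e^{-L}$.

The covariance matrix of $(y_t^2)_{t\le T}$ is bounded below by
$$\frac{1/2-2\theta}{(1+\theta^2)^2}\,I\succeq\frac I5.$$
Conditionally on the stream, the computational error is therefore a Gaussian mean shift of negligible size. It changes the law of the simulated series by a negligible amount in total variation.

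*Conclusion.* For each value of the seed, the simulator followed by the learner is a deterministic $2B$-bit algorithm. Since $q>1$ and $T\le T^*$, all parameters are polynomial in $NM/\varepsilon$ and $L$. The conditions of Theorem 4.1 thus hold for large $C_0$. The second summand in (4.1) is at most $L^{C'}T/T^\dagger$ for a constant $C'$, where
$$T^\dagger=\max\big\{\min(qN,q^2\varepsilon^{-2}),\ \min(qN,q^2M),\ qM\big\}.$$
Considering the cases $M\ge N$ and $M\le N$ separately gives
$$\min\{q(N+M),\ q^2(M+\varepsilon^{-2})\}\le2T^\dagger.$$
Hence $T^*\le4T^\dagger$, and that summand is at most $1/L$ when the exponent $C$ in the theorem is large enough.

Thus, for every $\pi$, the output laws under $\mathcal L_\Pi$ and $\mathcal L_{G_{\pi,e}}$, with the common random trend added, are within $5/(2L)$ on average over $e$. The identity (D.3) and the triangle inequality give (D.1). ∎
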